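\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pto}{\xrightarrow{p}}

\title{Causal Multi-Task Demand Learning as Ordinary Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A retailer that pools data across stores or products must work with prices that were chosen using demand information the analyst never sees. Gupta and Kamble (2026) consider a meta-learner that sees every price, has two demand outcomes masked, and is scored on one of them at random. They prove that it identifies and consistently estimates the conditional mean of the causal demand parameters.

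We give a simpler proof of this theorem under the same hypotheses. We describe a candidate demand line by its heights at the two masked prices. In these coordinates the objective is an ordinary, unweighted regression, and we return to intercept and slope only after passing to the limit. The proof needs no conditioning on the query, no Gram matrix and no eigenvalue estimate. The same coordinates reduce the companion theorem on maximal validity to exhibiting a predictor with zero risk.
\end{abstract}

\section{Introduction}

A single store rarely tries enough prices to reveal its own demand curve, so retailers borrow information from other stores. This is risky when managers set prices using local knowledge. Pooled data then mix the response of customers to prices with the response of prices to customers.

\citet{gupta2026} address this problem with Decision-Conditioned Masked-Outcome Meta-Learning (DCMOML). Their main theorem allows arbitrary dependence between prices and latent demand parameters. It also allows the two masked prices of a task to be arbitrarily close, in which case a small excess risk does not imply a small mean squared error in the slope. Their proof handles the random query by a conditional independence argument and close prices by an eigenvalue truncation. Is either argument needed?

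We show that neither is. Our contributions are as follows:
\begin{enumerate}[leftmargin=*]
\item We prove the identification and consistency theorem (Theorem~\ref{thm:main}) from one regression, that of the two masked demands on the learner's input. Least squares recovers the heights of the target line at two distinct prices. Two heights determine a line, which gives identification. The prices of a test task stay fixed as the training sample grows, so convergence of the two heights gives convergence of the coefficients.
\item We prove the maximal validity theorem (Theorem~\ref{thm:max}) with at most one noisy observation per task. If the input leaks information about the masked outcomes, the learner can then interpolate both of them exactly. This replaces a three-point noise distribution, a five-case estimate and a perturbation of the target.
\end{enumerate}
The estimator and both theorems are due to Gupta and Kamble, and every tool used below is classical. What we add is a more direct route to their results.

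\section{Related Work}

{\bf Masked-outcome demand learning.}
The only earlier proofs of these theorems that we know are in \citet[Appendix~B]{gupta2026}. Several of our ingredients appear in that paper. Its Remark~1 notes that the query can be averaged out. Its Appendix~E introduces the matrix $H$ used below, derives our identity~\eqref{eq:mean} after the main proof, and interprets the risk as a weighted regression of two-point coefficient estimates. We start from that identity and keep the demands themselves as responses. Our identity~\eqref{eq:excess} is their excess-risk identity in different coordinates, and Case~1 in the proof of Theorem~\ref{thm:max} is their argument. Like them, we use the standard bound for empirical risk minimizers \citep[see][Chapter~8]{devroye1996}.

{\bf Empirical Bayes and self-supervision.}
Regressing a held-out noisy observation on the remaining ones recovers the posterior mean of its signal. \citet{ignatiadis2021} build an empirical Bayes method on this fact and attribute it to \citet{krutchkoff1967}. \citet[Proposition~2]{batson2019} use it for denoising with masked coordinates, and \citet{tachella2026} review related losses for noisy and incomplete measurements. Steps~1 and~2 of our proof apply this principle to the pair of masked demands.

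{\bf Random-coefficient panels.}
Inverting a unit's own design matrix to recover a conditional mean of its coefficients is standard in panel econometrics \citep{chamberlain1992}. \citet{graham2012} treat square designs, and trim the nearly singular ones when averaging coefficients across units. Theorem~\ref{thm:main} concerns the coefficients of one new task, so our proof inverts only that task's matrix.

\section{Model}\label{sec:model}

{\bf Tasks and Demand.}
We use the model of \citet{gupta2026}. A task has covariates $Z\in\R^d$, a latent parameter $\Theta=(\theta^0,\theta^1)^\top$, prices $p_{1:K}\in\R^K$ and shocks $\epsilon_{1:K}$. Its demands are
\[
D_k=P_k^\top\Theta+\epsilon_k,\qquad P_k=(1,p_k)^\top,\qquad k=1,\dots,K,
\]
and we observe $(Z,p_{1:K},D_{1:K})$. Each shock is centered and square integrable, and the $K+1$ objects $\epsilon_1,\dots,\epsilon_K,(Z,\Theta)$ are independent. Tasks are i.i.d. We attach an index $i$ only to the $N$ training tasks.

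{\bf Confounding and Local Exogeneity.}
Prices may depend on $\Theta$ in any way, subject to the next two assumptions. Write $\mathbf D^{-k}$ for the demand vector with entry $k$ deleted.

\begin{assumption}[Local exogeneity]\label{ass:exo}
There are indices $a,b$, measurable functions of $(Z,p_{1:K})$, for which $p_a\ne p_b$ almost surely and
\begin{equation}\label{eq:exo}
\E[\epsilon_k\mid Z,p_{1:K},\mathbf D^{-k}]=0
\end{equation}
holds with $k=a$ and with $k=b$.
\end{assumption}

The indices $a,b$ are random. One may instead impose \eqref{eq:exo} for each fixed $k$ on the event $\{k\in\{a,b\}\}$. That reading implies ours: for bounded measurable $h$ it gives
\[
\E\big[\epsilon_a\,h(Z,p_{1:K},\mathbf D^{-a})\big]
=\sum_{k=1}^K\E\big[\epsilon_k\,\mathbf 1\{a=k\}\,h(Z,p_{1:K},\mathbf D^{-k})\big]=0,
\]
and likewise for $b$.

\begin{assumption}[Moment condition]\label{ass:mom}
The variables $\Theta$ and $P_1^\top\Theta,\dots,P_K^\top\Theta$ are square integrable.
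\end{assumption}

{\bf Masked Input, Query, and Target.}
Fix any pair $A=\{a,b\}$ as in Assumption~\ref{ass:exo}, and let $\mathbf D^{-A}$ be the demand vector with both entries deleted. The learner's input and its causal target are
\[
X=(Z,p_{1:K},\mathbf D^{-A}),\qquad g^\ast(x)\triangleq\E[\Theta\mid X=x].
\]
Each task independently draws a query index $\kappa$. Given $A$, this index is uniform on $A$ and independent of $(Z,\Theta,p_{1:K},\epsilon_{1:K})$.

\section{The Existing Approach and Its Challenges}

{\bf Conditioning on the Query.}
The original proof regresses the scalar $D_\kappa$ on $(X,\kappa)$. It must therefore transfer the independence of $\kappa$ given $A$ to independence given $X$, and compute the conditional means of $\Theta$ and $\epsilon_\kappa$ given $(X,\kappa)$. Removing $\kappa$ afterwards produces the Gram matrix $Q=\frac12(P_aP_a^\top+P_bP_b^\top)$, which weights the coefficient error.

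{\bf Nearly Equal Prices.}
The least eigenvalue of $Q$ need not be bounded away from zero; Appendix~\ref{app:example} shows the effect. The original proof splits on whether this eigenvalue exceeds a threshold, bounds the coefficient error on the good event, and takes limits first in $N$ and then in the threshold. We avoid estimating the coefficient error at finite $N$ altogether.

\section{Causal Identification}

{\bf Describing a Line by Two Heights.}
Stack the masked observations by setting
\[
Y=\begin{pmatrix}D_a\\ D_b\end{pmatrix},\qquad
H=\begin{pmatrix}1&p_a\\ 1&p_b\end{pmatrix},\qquad
\eta=\begin{pmatrix}\epsilon_a\\ \epsilon_b\end{pmatrix},
\qquad\text{so that}\qquad Y=H\Theta+\eta .
\]
The matrix $H$ sends the coefficients of a line to its heights at $p_a$ and $p_b$. It is a function of $X$, and it is almost surely invertible because $\det H=p_b-p_a$. We will treat $Hg(X)$ as an ordinary predictor of $Y$.

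\subsection{The estimator}

For a measurable $\R^2$-valued function $g$, the population and empirical risks are
\[
\cL(g)\triangleq\E\big[(D_\kappa-P_\kappa^\top g(X))^2\big]\in[0,\infty],
\qquad
\widehat\cL_N(g)\triangleq\frac1N\sum_{i=1}^N\big(D_{i\kappa_i}-P_{i\kappa_i}^\top g(X_i)\big)^2 .
\]

\begin{definition}[DCMOML; \citealp{gupta2026}]
Given a class $\{g_\Lambda:\Lambda\in\mathcal H\}$, a \emph{DCMOML meta-learner} $\widehat g_N$ is any minimizer of $\widehat\cL_N$ over that class.
\end{definition}

\subsection{Main results: Identification, Consistency, and Maximal Validity}

The two statements below are Theorems~1 and~2 of \citet{gupta2026}. Appendix~\ref{app:proofs} proves both in full.

\begin{theorem}[Identification and consistency]\label{thm:main}
In the model of Section~\ref{sec:model}, let Assumptions~\ref{ass:exo} and~\ref{ass:mom} hold.
\begin{enumerate}[leftmargin=*]
\item \textbf{Identification.} The risk $\cL(g^\ast)$ is finite. Every measurable $g$ has $\cL(g)\ge\cL(g^\ast)$, with equality only if $g(X)=g^\ast(X)$ almost surely. In particular, the law of the observed data determines $\E[\Theta\mid X]$.
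\item \textbf{Consistency under realizability.} Suppose that $g_{\Lambda_0}(X)=g^\ast(X)$ almost surely for some $\Lambda_0\in\mathcal H$, and that
\[
\delta_N\triangleq\sup_{\Lambda\in\mathcal H}\big|\widehat\cL_N(g_\Lambda)-\cL(g_\Lambda)\big|\pto0 .
\]
Then $\cL(\widehat g_N)\pto\cL(g^\ast)$. Also $\widehat g_N(X^\circ)\pto g^\ast(X^\circ)$ for the input $X^\circ$ of a fresh task independent of the training sample.
\end{enumerate}
\end{theorem}

\begin{remark}[Scope of the statement]
Gupta and Kamble define the risk only when $\E[(P_\kappa^\top g(X))^2]<\infty$. Since $D_\kappa$ is square integrable, these are exactly the functions with $\cL(g)<\infty$, so Theorem~\ref{thm:main} contains their statement. We assume no lower bound on the price gap and no moment of $H^{-1}$.
\end{remark}

The second theorem says that, for this loss, nothing more about the query or the masked outcomes can safely be added to the input.

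\begin{theorem}[Maximal uniform validity]\label{thm:max}
Fix a rule that selects $A$ from $(Z,p_{1:K})$, and a point $(\bar z,\bar p_{1:K})$ at which it selects $\{a,b\}$ with $\bar p_a\ne\bar p_b$. Let $W=(X,R)$, where $R=r(\kappa,D_a,D_b)$ and the measurable rule $r$ may depend on $(Z,p_{1:K})$. Suppose that, at $(\bar z,\bar p_{1:K})$, the rule $r$ is nonconstant on $\{a,b\}\times\R^2$. Then some data-generating process satisfies all assumptions of Section~\ref{sec:model}, with \eqref{eq:exo} for every $k\in\{1,\dots,K\}$, and yet $\E[\Theta\mid W]$ is not the almost surely unique minimizer of
\[
L_W(g)\triangleq\E\big[(D_\kappa-P_\kappa^\top g(W))^2\big].
\]
\end{theorem}

\section{Conclusion}

The DCMOML risk is that of an ordinary regression of two held-out demands on the rest of the task. Local exogeneity makes the regression function equal to the two heights of the causal target, and distinct prices let us read the target off those heights. The proof keeps the limitations of the theorem. Realizability and uniform convergence remain hypotheses, and a rate for the coefficients would require further information about the function class and the price gap.

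\begin{thebibliography}{9}

\bibitem[Batson and Royer(2019)]{batson2019}
J.~Batson and L.~Royer.
Noise2Self: Blind denoising by self-supervision.
In \emph{International Conference on Machine Learning}, PMLR 97, 2019. arXiv:1901.11365.

\bibitem[Chamberlain(1992)]{chamberlain1992}
G.~Chamberlain.
Efficiency bounds for semiparametric regression.
\emph{Econometrica}, 60(3):567--596, 1992.

\bibitem[Devroye et~al.(1996)]{devroye1996}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
\emph{A Probabilistic Theory of Pattern Recognition}.
Springer, 1996.

\bibitem[Graham and Powell(2012)]{graham2012}
B.~S. Graham and J.~L. Powell.
Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models.
\emph{Econometrica}, 80(5):2105--2152, 2012.

\bibitem[Gupta and Kamble(2026)]{gupta2026}
V.~Gupta and V.~Kamble.
Causal multi-task demand learning.
arXiv:2602.09969, 2026.

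\bibitem[Ignatiadis et~al.(2021)]{ignatiadis2021}
N.~Ignatiadis, S.~Saha, D.~L. Sun, and O.~Muralidharan.
Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data.
arXiv:1911.05970, version of August 2021.

\bibitem[Kallenberg(2002)]{kallenberg2002}
O.~Kallenberg.
\emph{Foundations of Modern Probability}.
Springer, second edition, 2002.

\bibitem[Krutchkoff(1967)]{krutchkoff1967}
R.~G. Krutchkoff.
A supplementary sample non-parametric empirical Bayes approach to some statistical decision problems.
\emph{Biometrika}, 54, 1967.

\bibitem[Tachella and Davies(2026)]{tachella2026}
J.~Tachella and M.~Davies.
Self-supervised learning from noisy and incomplete data.
arXiv:2601.03244, 2026.

\end{thebibliography}

\appendix

\section{Illustrative example}\label{app:example}

This example is not used in the proofs. It shows why we pass to convergence in probability before applying $H^{-1}$. Take $K=2$, $\Theta=0$ and zero shocks, so that $g^\ast=0$. Let $p_1=0$ and let $p_2$ be uniform on $(0,1)$. For $g_n(X)=(0,n)^\top\mathbf 1\{p_2\le1/n\}$,
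\[
\cL(g_n)=\frac{n^2}{2}\int_0^{1/n}t^2\,dt=\frac1{6n},\qquad
\E\|g_n(X)\|^2=n,\qquad
\mathbb P\big(g_n(X)\ne0\big)=\frac1n .
\]
The heights converge in mean square. The coefficients converge in probability, although their mean squared error diverges.

\section{Proofs of Main Results}\label{app:proofs}

{\bf Conventions.}
As in \citet{gupta2026}, we take $\widehat g_N$ and $\delta_N$ to be measurable, evaluate $\cL(\widehat g_N)$ with the training data $\mathcal T_N$ held fixed, and let $R$ take values in a standard Borel space. Norms are Euclidean. We recall that $V_N\pto0$ is equivalent to $\E\min\{1,\|V_N\|\}\to0$, and also to every subsequence having a further subsequence that tends to zero almost surely \citep[Chapter~4]{kallenberg2002}. By the second description, $V_N\pto0$ implies $MV_N\pto0$ for any random matrix $M$ that does not depend on $N$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
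Work with a single task independent of all the training tasks, so that its input $X$ serves as $X^\circ$.

{\bf Step 1: the regression function.}
Assumption~\ref{ass:mom} and the finite shock variances make $D_k$ and $p_k\theta^1=P_k^\top\Theta-\theta^0$ square integrable for each of the finitely many $k$, hence also for $k=a,b$. Thus $Y$ is square integrable, and the $X$-measurable matrix $H$ can be taken out of $\E[H\Theta\mid X]$. The input $X$ is a function of $(Z,p_{1:K},\mathbf D^{-a})$ and also of $(Z,p_{1:K},\mathbf D^{-b})$, so \eqref{eq:exo} and the tower property give $\E[\eta\mid X]=0$. Therefore
\begin{equation}\label{eq:mean}
\E[Y\mid X]=Hg^\ast(X).
\end{equation}

{\bf Step 2: identification.}
Averaging over the two values of the query gives $\cL(g)=\frac12\E\|Y-Hg(X)\|^2$. Apply the identity $\E\|V-c\|^2=\E\|V-\E V\|^2+\|c-\E V\|^2$ to the conditional law of $Y$ given $X$, with $c=Hg(X)$, and take expectations. By \eqref{eq:mean}, every measurable $g$ satisfies
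\begin{equation}\label{eq:excess}
\cL(g)=\cL(g^\ast)+\tfrac12\,\E\big\|H\big(g(X)-g^\ast(X)\big)\big\|^2\qquad\text{in }[0,\infty].
\end{equation}
In particular $\cL(g^\ast)\le\cL(0)<\infty$. Since $H$ is invertible, $g^\ast$ is the almost surely unique minimizer, and \eqref{eq:mean} expresses it through observables.

{\bf Step 3: consistency.}
Empirical optimality and realizability give
\[
\cL(g^\ast)\le\cL(\widehat g_N)\le\widehat\cL_N(\widehat g_N)+\delta_N\le\widehat\cL_N(g_{\Lambda_0})+\delta_N\le\cL(g^\ast)+2\delta_N ,
\]
so $\cL(\widehat g_N)\pto\cL(g^\ast)$. Let $U_N=H(\widehat g_N(X)-g^\ast(X))$ be the error in the two heights. As $X$ is independent of $\mathcal T_N$, this display and \eqref{eq:excess} give $\E[\|U_N\|^2\mid\mathcal T_N]\le4\delta_N$. Hence
\[
\E\min\{1,\|U_N\|^2\}\le\E\min\{1,4\delta_N\}\to0,
\]
that is, $U_N\pto0$. The matrix $H^{-1}$ does not depend on $N$, so $\widehat g_N(X)-g^\ast(X)=H^{-1}U_N\pto0$.
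\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Set $(Z,p_{1:K})\equiv(\bar z,\bar p_{1:K})$, which fixes $A$, $H$ and the rule $r$. Given points $y,y'\in\R^2$ that share at least one coordinate, put
\[
\Theta\equiv H^{-1}\,\frac{y+y'}2,\qquad \eta=\pm\frac{y-y'}2\quad\text{with a fair random sign},
\]
and set the remaining shocks to zero. Then $Y$ is uniform on $\{y,y'\}$. At most one shock is nonzero. It is centered and bounded, and the demands at all other indices are constant. So every model assumption holds, including \eqref{eq:exo} at each index, and the target $\E[\Theta\mid W]$ is the constant $\Theta$. Since $L_W\ge0$, it suffices to choose $y,y'$ so that a predictor other than $\Theta$ has zero risk.

{\bf Case 1: $r(a,y)\ne r(b,y)$ for some $y$.}
Take $y'=y$. There is no noise and $W$ determines $\kappa$. The predictor $\Theta+(\bar p_\kappa,-1)^\top$ has zero risk, because the added vector is orthogonal to $P_\kappa$.

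{\bf Case 2: $r(a,\cdot)=r(b,\cdot)\triangleq F$.}
Here $F$ is nonconstant. Any two points of the plane are joined by one horizontal and one vertical step, so we can choose $y,y'$ sharing a coordinate with $F(y)\ne F(y')$. Then $W$ determines $Y$. The interpolating line $H^{-1}Y$ has zero risk, and it differs from $\Theta$ because $Y\ne(y+y')/2$.
\end{proof}

\paragraph{Remark on Theorem~\ref{thm:max}.}
The model does not require the shocks to share a distribution, but those in the original counterexample do. Using diagonal steps in Case~2 recovers this extra property. Choose $y,y'$ with $F(y)\ne F(y')$ such that both entries of $s=(y-y')/2$ have the same absolute value $t>0$. Keep $\Theta\equiv H^{-1}(y+y')/2$, and let all $K$ shocks be i.i.d.\ uniform on $\{-t,t\}$. The assumptions hold by independence. Now $\eta$ is uniform on four vectors: $s$, $-s$, and two orthogonal to $s$. The event $B=\{R=F(y)\}$ occurs when $\eta=s$ and fails when $\eta=-s$, so
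\[
\E[s^\top\eta\,\mathbf 1_B]=\|s\|^2/4>0 .
\]
Thus $\E[\eta\mid W]$ is not almost surely zero. Since $\kappa$ is independent of $(W,Y)$, we have $L_W(g)=\frac12\E\|Y-Hg(W)\|^2$. Its unique minimizer is $H^{-1}\E[Y\mid W]=\Theta+H^{-1}\E[\eta\mid W]$, which is not the target.

\end{document}
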